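# Which Sparsity Structures Attain the Classical Communication Lower Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical schedule that computes a sparse product $C=AB$ with $F$ flops and $M$ words of fast memory moves $\Omega(\Lambda)$ words, where $\Lambda=\mathrm{nnz}\,A+\mathrm{nnz}\,B+\mathrm{nnz}\,C+F/\sqrt M$. We determine when this bound is nearly attainable throughout a class of sparsity patterns closed under deleting rows and columns. The patterns are assumed known in advance.

Suppose the members with no $2\times2$ all-nonzero submatrix have bounded average degree. Then every member can be multiplied by a dense matrix with $M^{o(1)}\Lambda$ communication. Any two members with at most $d$ nonzeros per row and column can be multiplied with $M^{o(1)}\lg^4d\cdot\Lambda$ communication. Otherwise, for every $M$, some member times a dense matrix requires $\Omega(M^{1/6}\Lambda)$. For a fixed class, the near-optimal schedules can be computed in expected polynomial time. The $o(1)$ depends on the class, and our proof gives no rate for it.

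## 1 Introduction

For dense matrices, the lower bound of Hong and Kung [12] is matched by tiling. For sparse matrix multiplication (SpGEMM), the corresponding bound is $\Lambda$, the compulsory traffic plus the Hong–Kung term. It is tight on some patterns and far too small on others.

Dinh, Goyal, Kimmerer, Demmel and Zhang [5] recently developed entropic lower bounds that take sparsity statistics into account. They ask whether such bounds can lead to matching algorithms, and they propose using them to evaluate sparsity structures. Both goals lead to the same question: *for which structures can a schedule actually reach $\Lambda$?*

This paper answers the question for every class of patterns closed under taking submatrices. Our contributions are as follows:

- We prove a dichotomy (Theorem 2.2). For products of a member with a dense matrix, the worst ratio of optimal communication to $\Lambda$ is either $M^{o(1)}$ or $\Omega(M^{1/6})$. A single combinatorial obstruction decides which.
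- For classes without the obstruction, we give one polynomial-time method for scheduling the product of any two members. It is optimal within $M^{o(1)}\lg^4d$ on every instance and for every memory size. It needs no ordering, geometry or symmetry.
- We prove the structure theorem behind these schedules (Theorems 3.6 and 4.2). Patterns without the obstruction were known to contain *one* dense patch [13]. We show that *all* their nonzeros can be covered by tiles with almost optimal reuse.

## 2 Background and Motivation

### 2.1 Problem and machine model

We use the model of [5]. A *flop* is a triple $(i,j,k)$ with $A[i,j]$ and $B[j,k]$ nonzero. A schedule executes all $F$ flops, over a commutative semiring, in any order and without recomputation. It may depend on the patterns. Fast memory holds $M\ge9$ words, and $Q$ is the least number of words moved to or from slow memory. In the parallel model, $n_{proc}$ processors have private fast memories and share the slow one.

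We delete rows and columns that take part in no flop, and put
$$\Lambda=\mathrm{nnz}\,A+\mathrm{nnz}\,B+\mathrm{nnz}\,C+F/\sqrt M .$$
A *segment* of a schedule, during which $M$ words move, touches at most $2M$ entries of each matrix. It therefore contains $O(M^{3/2})$ flops. Together with the compulsory traffic, this gives total communication $\Omega(\Lambda)$ in both models [5, 12].

**Definition 2.1.** A *submatrix* is obtained by choosing arbitrary rows and columns. It is *$C_4$-free* if no two of its rows share two nonzero columns. Let $\kappa(G)$ be the maximum of
$$\frac{\mathrm{nnz}}{\#\text{rows}+\#\text{columns}}$$
over the nonempty $C_4$-free submatrices of $G$. A class closed under submatrices is *degree-bounded* if $\kappa$ is bounded on it.

**Theorem 2.2.** *Let $\mathcal C$ be a class of patterns closed under taking submatrices.*

*(a) Suppose $\kappa(G)\le\kappa$ for all $G\in\mathcal C$, and let $\varepsilon>0$. For all $M$:*

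- *if $A\in\mathcal C$ and $B$ is dense, then $Q=O(M^\varepsilon\Lambda)$;*
- *if $A,B\in\mathcal C$ have at most $d\ge2$ nonzeros per row and column, then $Q=O(M^\varepsilon\lg^4d\cdot\Lambda)$.*

*The constants depend only on $\kappa$ and $\varepsilon$. For fixed $\kappa$, the schedules can be computed in expected polynomial time.*

*(b) If $\mathcal C$ is not degree-bounded, then for every $M$ there are $A\in\mathcal C$ and a dense $B$ with $Q=\Omega(M^{1/6}\Lambda)$. The constant is absolute.*

Many classes with arbitrarily long rows and columns are degree-bounded:

- Patterns whose rows are unions of $t$ intervals in some column order. These include banded, skyline and sliding-window patterns. In a $C_4$-free submatrix, each pair of consecutive columns occurs in at most one row, so $\kappa\le t$.
- Block patterns with arbitrary block sizes over a block graph of bounded degeneracy (see Section 3.1).
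- Incidences between points and disks, or between points and halfspaces in $\mathbb R^3$ [4, 13].
- Intersection patterns between two families of pseudo-disks [16].

On products from such a class, no valid lower bound, whatever statistics it uses, can exceed $\Lambda$ by more than the factors in (a).

### 2.2 Prior Work

Pagh and Stöckel [19] determine the worst-case cost for given nonzero counts. Greiner and Jacob [9] do so for sparse times dense products, where they relate reuse to small dense submatrices. Our proof of (b) follows that idea. Greiner [8] also treats two sparse factors, for a restricted family of algorithms.

Ballard et al. [2] characterize individual instances by hypergraph partitioning, without an efficient way to find the partition. The bounds of [5] are efficiently computable but come without matching schedules. Clustering similar rows is an established heuristic [14, 15], and Gupta et al. [10] extract dense clusters in a distributed model.

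Degree-boundedness comes from structural graph theory [6, 17, 18]. Two results there are closest to ours. Hunter, Milojević, Sudakov and Tomon [13] find one dense patch in every degree-bounded graph, and we use their theorem. Tomon [21] finds almost linear anticomplete pairs in bipartite degree-bounded graphs. Our Lemma 3.3 is related to the latter, but it must preserve a prescribed set of entries.

Several devices in our proofs are standard. Sampling so that a vertex keeps a prescribed neighborhood is common in the work just cited. Regularization by degree classes is in the spirit of [20]. The shared clocks in Claim 3.5 are a form of min-wise hashing [3].

## 3 Reuse in Degree-Bounded Patterns

### 3.1 Preliminaries

We view a pattern $G$ as a bipartite graph. Its *vertices* are its rows and columns, and its *entries* are its nonzeros. Write $\mathrm{supp}(j)$ for the rows adjacent to column $j$.

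For a set $H$ of entries, $e_H(X,Y)$ counts those in the *box* $X\times Y$. The *$H$-ratio* of the box is $e_H(X,Y)/(|X|+|Y|)$. Its *density* is the fraction of its positions that are entries of $G$.

Until Section 4.4, fix an integer $\kappa\ge1$ and assume $\kappa(G)\le\kappa$. Transposition preserves this assumption. So does duplicating rows or columns. Indeed, in a $C_4$-free submatrix, a vertex that appears together with a copy of itself has degree at most one, and deleting it removes at most one entry.

**Fact 3.1** ([13, Theorem 1.9]). *For every $q$ there is $c>0$ such that every graph of average degree at least $k$ contains either an induced $C_4$-free subgraph of average degree at least $q$, or a subgraph with $k$ vertices and at least $ck^2$ edges.*

By convexity, this has the following consequence for some $\eta=\eta(\kappa)>0$ and all large $k$:

> (†) If a submatrix has $k$ entries in every column and at least as many columns as rows, then two of its columns share more than $2\eta k$ rows.

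The row supports and the column supports have VC-dimension bounded in terms of $\kappa$. Otherwise $G$ would contain the incidence matrix of a large projective plane. Hence two classical results apply.

**Fact 3.2.** *Let $\eta>0$.*

1. *[22] For all large $k$, the following holds. With probability at least $3/4$, a sample of $k$ independent uniform rows from a set $R$ estimates $|\mathrm{supp}(j)\cap R|/|R|$ within $\eta$ for all columns $j$ simultaneously.*
2. *[11] For any set $Y$ of columns, the rows split into $O_{\kappa,\eta}(1)$ classes such that two rows in the same class differ in at most $\eta|Y|$ columns of $Y$.*

We would like to remove boxes with good reuse one after another. Fact 3.1 does not allow this, because the entries left after a removal no longer form a submatrix. We must therefore find good boxes for an *arbitrary* set $H$ of entries. The main step shows that if $H$ has no good box, then some submatrix keeps much of $H$ and almost none of $G$.

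### 3.2 Separating a set of entries

This subsection concerns a sequence of instances. Limits, and the symbols $o$, $O$ and $\Omega$, are taken along a fixed nonprincipal ultrafilter. Thus every nonnegative quantity is either $o(1)$ or $\Omega(1)$. We also use *diagonalization*: a statement that holds for every constant value of a parameter still holds when the parameter tends slowly enough to its limit.

**Lemma 3.3.** *Let $G$ have at most $N$ vertices and maximum degree at most $\delta$. Let $H$ be a set of $\Omega(Nh)$ entries with maximum degree $h$. Suppose every box with both sides of size at most $\delta$ has $H$-ratio at most $\beta=o(h)$. Then some submatrix contains $\Omega(Nh)$ entries of $H$ and only $o(N\delta)$ entries of $G$.*

Since $\beta\ge1/2$, both $h$ and $\delta\ge h$ tend to infinity. We use three definitions.

- A submatrix is *large* if it contains $\Omega(Nh)$ entries of $H$.
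- A *cell system* on a set of rows is a partition of it into $O(N/\delta)$ *cells*, each of size at most $\delta$.
- An entry $(i,j)$ is *$\alpha$-heavy* for a system if column $j$ has at least $\alpha\delta$ entries in the cell of $i$.

The same definitions apply to columns.

**Claim 3.4.** *If $X_0\times Y$ is large, there are $X\subseteq X_0$ with $X\times Y$ large, and at most $\kappa$ cell systems on $X$, with the following property. Every set of $\Omega(N\delta)$ entries in the rows $X$ contains $\Omega(N\delta)$ entries that are $\Omega(1)$-heavy for one and the same system.*

*Proof.* Delete the rows with fewer than $c'h$ entries of $H$ in $Y$, for a small constant $c'$. Then $|X_0|=\Omega(N)$, and any $\Omega(N)$ of the remaining rows form a large submatrix with $Y$.

An *$r$-tuple* is $(i;j_1,\dots,j_r)$ with $i\in X_0$ and every $(i,j_a)$ an entry of $G$. It is *$\alpha$-separated* if $j_a$ and $j_b$ share fewer than $\alpha\delta$ rows whenever $a\ne b$. Define
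$$f_r(\alpha)=\lim\frac{\#\{\alpha\text{-separated }r\text{-tuples}\}}{N\delta^r},\qquad f_r=\lim_{\alpha\to0}f_r(\alpha).$$

*A sampling experiment.* Suppose $r\ge1$ and $f_r>0$. By diagonalization, there is a set $\mathcal T$ of $\Omega(N\delta^r)$ tuples that are $o(1)$-separated. We may assume each has distinct columns, since only $O(N\delta^{r-1})$ tuples do not.

Independently give each column the color $a\in\{1,\dots,r\}$ with probability $1/(2r\delta)$ for each $a$, and otherwise no color. A tuple of $\mathcal T$ *hits* its row if the colored neighbors of that row are exactly $j_1,\dots,j_r$, with $j_a$ colored $a$. This has probability between $\frac12(2r\delta)^{-r}$ and $\delta^{-r}$. At most one tuple hits any row, so the set $X$ of hit rows has expected size $\Omega(N)$.

*We have $f_{\kappa+1}=0$.* Otherwise, run the experiment with $r=\kappa+1$ and keep each hit row with probability $K/\delta$. A hit row shares two colored columns with only $o(\delta)$ other rows. So with probability $1-o(1)$, none of those is kept. Drop the kept rows for which this fails.

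The remaining rows and the colored columns form a $C_4$-free submatrix with $\kappa+1$ entries per row. In expectation it has $\Omega(KN/\delta)$ rows and at most $N/\delta$ columns. For a large constant $K$, some outcome has more than $\kappa$ times as many rows as columns. This contradicts $\kappa(G)\le\kappa$.

*The cell systems.* Let $r\le\kappa$ be least with $f_{r+1}=0$. If $r=0$, the rows $X_0$ contain $o(N\delta)$ entries and there is nothing to prove. Otherwise run the experiment. The $a$-th system partitions $X$ according to the neighbor $j_a(i)$ of color $a$.

Fix $\alpha>0$. Consider an entry $(i,j)$, with $i\in X$, that is $\alpha^2$-heavy for no system. There are two cases.

- Column $j$ shares fewer than $\alpha\delta$ rows with every $j_a(i)$. Then it extends the hitting tuple to an $\alpha$-separated $(r+1)$-tuple. The expected number of such entries is at most $(f_{r+1}(\alpha)+o(1))N\delta$.
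- Column $j$ shares at least $\alpha\delta$ rows with some $j_a(i)$. At most $\delta/\alpha$ columns share that many rows with $j$, and in expectation at most $1/\alpha$ of them are colored. Each accounts for fewer than $\alpha^2\delta$ such entries of $j$. The expected total is at most $\alpha N\delta$.

Choose $\alpha_1,\alpha_2,\dots$ with $f_{r+1}(\alpha_l)+\alpha_l<4^{-l}$. Let $K$ be any constant. By diagonalization and Markov's inequality, both of the following hold with probability at least $1-2/K$:

- At most $KN/\delta$ columns are colored.
- For every $l$ up to a bound tending to infinity, at most $K2^{-l}N\delta$ entries in the rows $X$ are $\alpha_l^2$-heavy for no system.

Also $|X|=\Omega(N)$ with probability $\Omega(1)$. For large $K$, some outcome has all three properties. Given $\Omega(N\delta)$ entries, take $l$ large and apply the pigeonhole principle to the $r$ systems. ∎

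**Claim 3.5.** *Given one cell system on the rows and one on the columns of a large submatrix, there is a large submatrix of it in which every product of two cells contains $o(\delta^2)$ entries of $G$.*

*Proof.* Suppose not. Then:

> (∗) Every large submatrix of the given one has $\Omega(\delta^2)$ entries in some product of cells.

We construct a $C_4$-free submatrix that violates $\kappa(G)\le\kappa$. We shrink groups of vertices in rounds. Each round joins many pairs of groups almost completely, while keeping enough of $H$ to apply (∗) again.

*Preparation.* Fix a cell. By the hypothesis on $\beta$, fewer than $\delta$ vertices have more than $2\beta$ $H$-neighbors in it. These vertices send at most $2\beta\delta$ entries of $H$ into the cell. Delete these entries from $H$, for every cell. This loses $O(\beta N)=o(Nh)$ entries.

Now every vertex has at most $2\beta$ $H$-neighbors in each cell. Some vertex still has $\Omega(h)$ $H$-neighbors, so $N/\delta\to\infty$.

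Cut the cells into *groups* of a common size $\Omega(\delta)$. Take this size small enough that discarding the remainders leaves a large submatrix. Let $w(v)$ be the $H$-degree of $v$ in that submatrix. The mean of $w$ is at least $ch$ for a constant $c>0$.

Fix a $T$-regular $C_4$-free bipartite graph $\Gamma$ with $T>20(\kappa+1)/c$, such as the incidence graph of a projective plane. Split it into perfect matchings $\Gamma_1,\dots,\Gamma_T$, and put $\theta=1/(T8^T)$.

Keep each group independently with a small constant probability $p$. Label each kept group by a uniform vertex from the corresponding side of $\Gamma$. Let $\gamma$ be the number of kept groups. Let $H_t$ consist of the entries of $H$ between groups whose labels are matched in $\Gamma_t$.

*Invariants.* We maintain a graph $W$ on the groups, initially empty. Consider a position in the product of a row group and a column group. It is *wrong* if it is a zero and the pair is in $W$, or if it is an entry and the pair is not in $W$. The *error* is the sum, over all such pairs, of the fraction of wrong positions.

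Let $V$ be the union of the current groups. After round $t$ we require:

1. The groups have a common size $\Omega(\delta)$, and the mean of $w$ on $V$ is at least $(c-o(1))h$. For some constant $\pi>0$ and every $u>t$, all but $o(N)$ vertices $v\in V$ have $\pi w(v)+o(h)$ $H_u$-neighbors in $V$.
2. $W$ is a union of $t$ matchings. The $u$-th has at least $c\gamma/20$ edges and joins groups whose labels are matched in $\Gamma_u$.
3. The error is at most $8^t\theta\gamma$.

For $t=0$, each degree in invariant 1 is a sum of independent terms of size at most $2\beta$, so it has variance $O(\beta h)=o(h^2)$. The mean of $w$ concentrates because $N/\delta\to\infty$. Chebyshev's and Markov's inequalities give invariant 1 with probability $1-o(1)$.

The expected initial error is $O(p^2N/\delta)$, while $\gamma=\Omega(pN/\delta)$ with probability $1-o(1)$. The constants here are independent of $p$. So for small $p$, some outcome also satisfies invariant 3.

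*Finding blocks for round $t$.* For an integer $m$, let $s$ be the group size divided by $m$, rounded down. A *block* is an $s\times s$ box of density at least $1-\theta$, inside two groups whose labels are matched in $\Gamma_t$. We show that, for some constant $m$, a maximal family of vertex-disjoint blocks covers at least $c|V|/4$ vertices.

If not, then by diagonalization this also fails for some $m\to\infty$ growing slowly. By invariant 1, $H_t$ has at least $(c/2-o(1))\pi h|V|$ entries in $V$. The covered vertices touch at most $(c/4+o(1))\pi h|V|$ of them. So the uncovered vertices with some matched pair of labels form a large submatrix.

Each cell contains $O(1)$ groups. By (∗), two groups with these labels therefore span $\Omega(\delta^2)$ entries on their uncovered vertices. In this box, $\Omega(\delta)$ rows have at least $\alpha\delta$ entries, for a constant $\alpha>0$. By Fact 3.2(2), $\Omega(\delta)$ of those rows differ pairwise in at most $\theta\alpha\delta$ of its columns.

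These rows, together with the columns in the box adjacent to one of them, form a box of density at least $1-\theta$ with sides $\Omega(\delta)$. Since $s=o(\delta)$, averaging gives a further block inside it. This contradicts maximality.

*Shrinking.* Fix such a constant $m$ and such a family. It has at least $cm\gamma/8$ blocks. Partition each group into $m$ *pieces* of size $s$, with every block side as a piece. This discards fewer than $m$ vertices per group, hence $o(N)$ in total.

Give each piece an independent uniform clock in $[0,1]$, except that the two sides of a block share one clock. Replace each group by its earliest piece. Whenever both sides of a block are chosen, add that pair of groups to $W$.

Each piece is chosen with probability $1/m$. The choice in a group is independent of the choice in every other group, apart from at most $m$ of them. So the variance estimates above still apply. Invariant 1 holds with probability $1-o(1)$, with $\pi/m$ in place of $\pi$.

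Both sides of a block are chosen with probability at least $1/(2m)$. The expected number of new edges is therefore at least $c\gamma/16$. Each of these events is correlated with only $O(1)$ others, so invariant 2 holds with probability $1-o(1)$.

Now take a row piece and a column piece that do not form a block of the family. They are both chosen with probability at most $2/m^2$. To see this, note that one of the two clocks must be the earliest in both groups, which has probability at most $1/m$ for each. Given this, the other piece is earliest in its group with probability at most $1/m$.

Each new edge of $W$ contributes at most $\theta$ to the error. So the expected new error is at most three times the old error plus $\theta\gamma$. Markov's inequality gives invariant 3 with probability at least $1/2$. Fix an outcome satisfying all three invariants.

*Conclusion.* After $T$ rounds, choose one uniform vertex from each group. Some choice gives at most $8^T\theta\gamma=\gamma/T$ wrong positions. Delete one endpoint of each. Since $W$ has maximum degree at most $T$, this destroys at most $\gamma$ of its edges.

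The remaining submatrix is isomorphic to a subgraph of $W$. It has at most $\gamma$ vertices and at least $Tc\gamma/20-\gamma>\kappa\gamma$ entries. The neighbors of any group in $W$ have distinct labels, so a 4-cycle in $W$ would give one in $\Gamma$. Thus the submatrix is $C_4$-free, a contradiction. ∎

*Proof of Lemma 3.3.* Apply Claim 3.4 to the rows, and then to the columns. Then apply Claim 3.5 successively to every pair of a row system and a column system. The resulting submatrix is large.

Suppose it has $\Omega(N\delta)$ entries. Then a set $E$ of $\Omega(N\delta)$ of them is $\alpha$-heavy both for one row system and for one column system, with $\alpha>0$ constant. Some row cell $g$ contains $\Omega(\delta^2)$ entries of $E$. By heaviness, they lie in at most $\delta/\alpha$ columns.

Let $e_j$ count these entries in column $j$. By Cauchy–Schwarz,
$$\sum_{i\in g}\ \sum_{j:(i,j)\in E}e_j=\sum_je_j^2=\Omega(\delta^3).$$
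So for some $i\in g$ the inner sum is $\Omega(\delta^2)$. By heaviness, the columns in that sum lie in at most $1/\alpha$ cells. One product of cells therefore contains $\Omega(\delta^2)$ entries of $E$, contrary to Claim 3.5. ∎

### 3.3 Good boxes for every set of entries

From now on, implicit constants depend only on $\kappa$ and $\varepsilon$. We freely replace $\varepsilon$ by a smaller constant.

**Theorem 3.6.** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and let $H$ be a nonempty set of entries. Some box $X\times Y$, with $X$ contained in the support of a column, has $H$-ratio $\Omega(\Delta^{-\varepsilon}|H|/n)$.*

*Proof.* Let $\sigma\le\Delta$ bound the column degrees. We may assume $|H|\ge n$, since a single entry has ratio $1/2$. We first find a box with $|X|,|Y|\le\sigma$. Let $\beta$ be the best ratio of such a box.

Consider a submatrix with $N$ vertices and maximum column degree $\delta$. Consider also a nonempty $H'\subseteq H$ inside it, with maximum degree $h$. Put $\rho=|H'|/N$. Choose the submatrix and $H'$ to maximize
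$$\Phi=\rho\left(\frac{\rho}{h\delta}\right)^{\varepsilon}.$$
The whole matrix shows that $\Phi\ge\Delta^{-2\varepsilon}|H|/n$. It suffices to prove $\beta=\Omega(\Phi)$.

*The maximizer has $h=O(\rho)$.* Vertices of $H'$-degree below $\rho/2$ touch at most half of $H'$. The others fall into at most $\ell=\lg(h/\rho)+3$ dyadic degree classes. So two classes on opposite sides span at least $|H'|/(2\ell^2)$ entries of $H'$. Let their degrees lie in $[a,2a)$ and $[b,2b)$, where $\max(1,\rho/4)\le a\le b$.

Restrict to these classes, and keep each vertex of the first with probability $a/b$. Then remove from $H'$ the entries at vertices of the second class whose degree exceeds $4a+1$. By Markov's inequality, each entry survives with probability at least $a/(2b)$. The expected number of vertices is at most $2|H'|/b$.

Some outcome thus has ratio at least $a/(8\ell^2)$ and maximum degree at most $5a$. Maximality of $\Phi$ gives $(h/\rho)^\varepsilon\le32\ell^2(40\ell^2)^\varepsilon$. Hence $h=O(\rho)$.

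*We have $\beta=\Omega(\Phi)$.* Otherwise there is a sequence of instances with $\beta=o(\Phi)$, and hence $\beta=o(h)$. Delete the rows with more than $\delta'=\lceil2\delta h/\rho\rceil=O(\delta)$ entries in the submatrix. They carry at most half of $H'$.

Since $\delta'=O(\sigma)$, boxes with sides at most $\delta'$ have ratio $O(\beta)$. Lemma 3.3 gives a submatrix with $\Omega(Nh)$ entries of $H'$ and $o(N\delta)$ entries of $G$. Deleting $o(N)$ columns makes all column degrees $o(\delta)$, and loses only $o(Nh)$ entries of $H'$. This increases $\Phi$ by an unbounded factor, a contradiction.

*Moving $X$ into a support.* Apply what we have proved with $\varepsilon^2$ in place of $\varepsilon$, and put $\tau=\Delta^\varepsilon$. While some column has more than $\sigma/\tau$ entries in the remaining rows of $X$, split those rows off. This gives fewer than $\tau$ parts, each inside a support.

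If the parts carry half of the box's entries of $H$, one of them, together with $Y$, has at least $1/(2\tau)$ times the ratio. We are then done. Otherwise the remaining rows, together with $Y$, have at least half the ratio, and their column degrees are at most $\sigma/\tau$. Recurse on that submatrix.

There are at most $1/\varepsilon+1$ levels, so the total loss is $O(\Delta^{O(\varepsilon)})$. ∎

## 4 Sparse Bounds

### 4.1 Dictionaries

Fix an integer $\sigma\ge2$, and let $G$ have $n_I$ rows and $n_J$ columns. A *dictionary* is a family of sets of at most $\sigma$ rows each. Its *size* is the sum of their cardinalities. A *cover* of column $j$ is a list of dictionary sets whose union contains $\mathrm{supp}(j)$. The *length* of a cover is the number of sets in it.

Theorem 3.6 loses a power of the maximum degree. The next lemma lets us deal with rows of very high degree separately.

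**Lemma 4.1.** *There is an integer $b=b(\kappa)$ with the following property. If all columns have degree at most $\sigma$, there is a set of at most $\sigma^bn_I$ columns, called centers, such that all columns can be covered by center supports and singletons with total length $O(n_J\lg\sigma)$.*

*Proof.* Take $\eta$ from (†), and take $k$ large enough for (†) and Fact 3.2(1). Put $a=2(2\sigma)^kn_I$. Suppose columns $j$ are given sets $R_j\subseteq\mathrm{supp}(j)$ with $|R_j|\ge2k^2$. Write $j\to j'$ if $j\ne j'$ and $|\mathrm{supp}(j')\cap R_j|\ge\eta|R_j|$.

*Any set of more than $a$ such columns contains an arc.* Suppose not. A sample of $k$ rows from $R_j$ is distinct with probability at least $3/4$. So Fact 3.2(1) gives a $k$-set $T_j\subseteq R_j$ that meets the support of each other column in the set in at most $2\eta k$ rows.

Keep each row with probability $1/(2\sigma)$, and keep column $j$ if its kept rows are exactly $T_j$. Each column is kept with probability at least $\frac12(2\sigma)^{-k}$. Some outcome keeps more than $n_I$ columns, contradicting (†).

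By Turán's theorem, among any $m\ge2a$ such columns, one has in-degree at least $m/(4a)$.

*Construction.* We work in rounds, with $R_j$ the uncovered part of column $j$. Finish columns with $|R_j|<2k^2$ using singletons. Among the others, repeatedly make a column of maximum in-degree a center. Add its support to the covers of its in-neighbors, and set those aside until the next round.

After $O(a\lg\sigma)$ steps, either fewer than $2a$ columns remain or at most $n_J/\sigma^2$ remain. In the first case, make them centers and cover each by itself. In the second, finish them with singletons.

Every column set aside has lost an $\eta$ fraction of $R_j$. So there are $O(\lg\sigma)$ rounds and $O(a\lg^2\sigma)$ centers, and the total length is $O(n_J\lg\sigma)$. ∎

**Theorem 4.2.** *If all columns have degree at most $x$, there is a dictionary of size $O(\sigma^\varepsilon n_I)$, with covers of total length $O(\sigma^\varepsilon(1+x/\sigma)n_J)$.*

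*Proof.* **Step 1: $x\le\sigma$ and $n_J\le\sigma^bn_I$.** If $n_J\le n_I/\sigma$, use the supports themselves. So assume $n_J>n_I/\sigma$.

At most $n_I/\sigma^{b+1}$ rows have degree above $\sigma^{2b+2}$. Lemma 4.1, applied to these rows, covers their entries using singletons and at most $n_I/\sigma$ supports. This adds $O(n_I)$ to the size and $O(n_J\lg\sigma)$ to the length. Now treat these rows as empty.

Let $H$ be the set of uncovered entries. Replace every row by $\lambda=\lceil n_J/n_I\rceil$ copies and every column by $\mu=\lceil n_I/n_J\rceil$ copies. The new pattern has maximum degree $\sigma^{O(1)}$, and $\lambda n_I$ and $\mu n_J$ are within a factor of two.

Apply Theorem 3.6 to the copies of $H$. For fixed $\rho$, the quantity $e_H(X,Y)-\rho(|X|+|Y|)$ is affine in the number of copies taken of any one vertex. So we may take all copies of each vertex or none. Back in $G$, we obtain a box with $X$ inside a support and
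$$e_H(X,Y)=\Omega(\sigma^{-\varepsilon})\,|H|\left(\frac{|X|}{n_I}+\frac{|Y|}{n_J}\right).\tag{4.1}$$

Add $X$ to the dictionary and to the cover of every column in $Y$. Remove the box from $H$, and repeat. When $|H|\le n_J$, finish with singletons.

Initially $|H|\le\sigma n_J$, so the fractions $e_H(X,Y)/|H|$ sum to at most $1+\ln\sigma$. By (4.1), $\sum|X|=O(\sigma^\varepsilon n_I\lg\sigma)$ and $\sum|Y|=O(\sigma^\varepsilon n_J\lg\sigma)$.

**Step 2: $x\le\sigma$.** Take centers from Lemma 4.1 and apply Step 1 to them. At least half receive covers of length $O(\sigma^\varepsilon)$. Repeat on the others. After $O(\lg\sigma)$ repetitions, at most $n_I/\sigma$ remain, and we use their own supports.

Every center now has a cover of length $O(\sigma^\varepsilon)$. Substitute these covers into those of Lemma 4.1.

**Step 3: $x>\sigma$.** Assign the rows independently and uniformly to $\lceil2x/\sigma\rceil$ buckets. By Chebyshev's inequality, an entry shares its bucket with at least $\sigma$ other entries of its column with probability at most $2/\sigma$. Cover such entries by singletons, at expected total length at most $2xn_J/\sigma$.

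In each bucket, apply Step 2 to the columns having at most $\sigma$ entries there. Summing over the buckets proves the theorem. ∎

For fixed $\kappa$, this construction takes expected polynomial time. The only nontrivial search is for (4.1). For each column $j$, we maximize the weighted ratio over $X\subseteq\mathrm{supp}(j)$ and all $Y$. This is a vertex-weighted densest subgraph problem, which maximum flow solves [7].

### 4.2 Serial Bounds

Put $\sigma=\lfloor\sqrt M\rfloor-1$, so that $\sigma^2+2\sigma<M$.

*Proof of Theorem 2.2(a) for dense $B$.* Let $A$ have $e$ entries and $n$ vertices, and let $B$ have $K$ columns. Then $\Lambda=\Theta(e+Kn+Ke/\sigma)$.

Sort the vertices of $A$ by degree, $d_1\ge d_2\ge\cdots$, and assign each entry to its later endpoint. For each $t\ge0$, apply Theorem 4.2 to the columns in positions $[2^t,2^{t+1})$ and the rows in positions below $2^{t+1}$. Do the same with rows and columns exchanged.

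Each dictionary set, together with the columns that use it, is a box. The transposed dictionaries give boxes in the same way. These boxes cover $A$, each has a side of size at most $\sigma$, and
$$\sum(|X|+|Y|)=O\Big(\sigma^\varepsilon\sum_t2^t(1+d_{2^t}/\sigma)\Big)=O\big(\sigma^\varepsilon(n+e/\sigma)\big).$$

Assign each entry of $A$ to one box, and process $\sigma$ columns of $B$ at a time. If $|X|\le\sigma$, hold the outputs in the rows $X$ and stream over $Y$. If $|Y|\le\sigma$, hold the rows $Y$ of $B$ and stream over $X$. The total cost is
$$O\Big(K\sum(|X|+|Y|)+e\lceil K/\sigma\rceil\Big)=O(\sigma^\varepsilon\Lambda).\qquad∎$$

For two sparse factors we need bounds on individual rows and columns, rather than on totals.

**Lemma 4.3.** *Let $G$ have maximum degree at most $d\ge2$ and column degrees $x_j$. After excluding $O(n_I/d^2)$ rows and $O(n_J/d^2)$ columns, there is a dictionary such that:*

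- *each row lies in $O(\sigma^\varepsilon\lg^2d)$ sets;*
- *each column $j$ has a cover of length $O(\sigma^\varepsilon(1+x_j/\sigma)\lg d)$.*

*Proof.* Divide the nonempty columns into $O(\lg d)$ classes by $\lfloor\lg x_j\rfloor$. Apply Theorem 4.2 to each class. Keep the covers of at most twice the average length, and repeat on the other columns. After $\lceil3\lg d\rceil$ repetitions, exclude the columns that remain, at most $n_J/d^3$ in all.

The combined dictionary has size $O(\sigma^\varepsilon n_I\lg^2d)$. Restrict its sets to the rows lying in at most twice the average number of sets. This keeps at least half of the rows.

Start again on the submatrix of the other rows. After $\lceil2\lg d\rceil$ passes, exclude the rows that remain. Each row belongs to the dictionary of one pass, and each column collects one cover per pass. ∎

*Proof of Theorem 2.2(a) for two sparse factors.* Apply Lemma 4.3 to $A$ and to $B^{\mathsf T}$. Each excluded row or column takes part in at most $d^2$ flops. Executing those flops one at a time costs $O(\mathrm{nnz}\,A+\mathrm{nnz}\,B)$.

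Let $x_j$ and $u_j$ be the degrees of column $j$ of $A$ and row $j$ of $B$, so $F=\sum_jx_ju_j$. Assign each remaining entry $A[i,j]$ to one set $S\ni i$ in the cover of $j$. Likewise assign each $B[j,k]$ to one set $T\ni k$. The flop $(i,j,k)$ then belongs to the tile $(S,T)$.

For each nonempty tile, hold the at most $\sigma^2$ outputs that it updates. Stream over the indices $j$ that contribute to it, loading at most $2\sigma$ inputs for each. The traffic is as follows.

- Each output belongs to $O(\sigma^{2\varepsilon}\lg^4d)$ tiles.
- Each $A[i,j]$ is loaded $O(\sigma^\varepsilon(1+u_j/\sigma)\lg d)$ times.
- Each $B[j,k]$ is loaded $O(\sigma^\varepsilon(1+x_j/\sigma)\lg d)$ times.

The total is
$$O\Big(\sigma^{2\varepsilon}\lg^4d\cdot\mathrm{nnz}\,C+\sigma^\varepsilon\lg d\sum_j\big(x_j+u_j+x_ju_j/\sigma\big)\Big)=O(M^\varepsilon\lg^4d\cdot\Lambda).\qquad∎$$

### 4.3 Parallel Bounds

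**Corollary 4.4.** *Under the hypotheses of Theorem 2.2(a), let $U$ be the corresponding serial bound. The product can be computed with $O(U/n_{proc}+M)$ communication per processor.*

*Proof.* Cut the serial schedule into $n_{proc}$ consecutive parts of equal traffic. Each processor first loads the at most $M$ inputs resident at the start of its part. It starts all accumulators at zero and writes partial sums to fresh locations.

The $O(U+n_{proc}M)$ partial sums are then added in equal shares. Outputs that straddle several shares are combined along binary trees, with $O(1)$ further transfers per processor. ∎

Every parallel execution has a processor that moves $\Omega(\Lambda/n_{proc})$ words. So the approximation factors carry over whenever $\Lambda\ge n_{proc}M$.

### 4.4 Classes that are not degree-bounded

*Proof of Theorem 2.2(b).* Choose a $C_4$-free $A\in\mathcal C$ with $n$ vertices, none isolated, and $e\ge8Mn$ entries. Let $B$ be dense with $M$ columns. Then $F=eM$ and $\Lambda=O(F/\sqrt M)$.

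Fix a segment. Let $v_k$ be the number of entries that it touches in column $k$ of $B$ and of $C$ together. Then $\sum_kv_k\le4M$.

The flops with last index $k$ correspond to distinct entries of $A$, so there are at most $2M$ of them. They also form a $C_4$-free graph on at most $v_k$ vertices, so there are at most $v_k^{3/2}$. Their number is therefore at most
$$\min\{2M,\,v_k^{3/2}\}\le(2M)^{1/3}v_k .$$
A segment thus has at most $4M(2M)^{1/3}$ flops. Since $F\ge16M^2$,
$$Q\ge\frac{F}{4(2M)^{1/3}}-M=\Omega(F/M^{1/3})=\Omega(M^{1/6}\Lambda).\qquad∎$$

## 5 Discussion, Conclusion, and Future Work

Theorem 2.2 reduces a question about all schedules and all memory sizes to an extremal count. To evaluate a family of sparsity structures, it suffices to decide whether its $C_4$-free submatrices have linearly many entries. If they do, the classical bound is nearly the true cost, and one scheduling method attains it. If they do not, the bound is polynomially too small on some submatrix times a dense matrix. There, stronger lower bounds in the spirit of [5] have room to help.

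The result has three limitations. First, it concerns classes closed under submatrices, and an individual matrix with large $\kappa$ can still be cheap to multiply. Second, the dichotomy is exact for products with a dense factor. For two sparse factors the upper bound carries an additional $\lg^4d$, and we do not know whether it can be removed. Third, Lemma 3.3 is a compactness argument. It supplies no explicit constants and makes no prediction about measured performance.

A quantitative version of that lemma is the most natural next step. We also leave open whether $1/6$ is the best exponent in Theorem 2.2(b), and whether higher-order tensor contractions, or the distributed-memory setting of [1], have an analogous obstruction.
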